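# Minimax-Optimal Online Link Recommendation for Reducing Polarization and Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform adds up to $k$ links to a network of $n$ agents whose opinions follow the Friedkin–Johnsen model. The innate opinions are unknown, and each intervention returns only one noisy number, the total polarization and disagreement. Cinus et al. (2026) introduced this feedback model and obtained regret of order at best $n\sqrt T$, under a diversity assumption. We show that when each agent receives a bounded number of new links, the minimax regret for long horizons is $\widetilde\Theta(\sqrt{nkT})$. The upper bound holds for every network and every opinion vector, with no curvature or signal-strength parameter. The lower bound holds on every network with polynomially bounded weights, for $k$ up to order $n/\log n$. Allowing fractional link weights changes the rate to $\widetilde\Theta(n\sqrt T)$, which we attain on sparse networks with one call to an offline solver. Our algorithm uses determinantal sampling to extract per-link information from the aggregate feedback. It then refines a subspace estimate without the usual polynomial loss from linearization error.

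## 1 Introduction

Link recommendations determine who hears whom on a social platform, and so they influence how divided its users become. The Friedkin–Johnsen (FJ) model (Friedkin & Johnsen, 1990) makes this influence computable, because its equilibrium is an explicit function of the network and the agents' innate opinions.

Musco et al. (2018) asked how to distribute a budget of edge weight so as to minimize polarization plus disagreement, and showed that this problem is convex. Zhu et al. (2021) studied the discrete problem of adding $k$ links, for which Sun et al. (2025) give faster algorithms. These methods take the innate opinions as input. Later work assumes that only some of them can be queried (Cinus et al., 2025).

Cinus et al. (2026) removed access to individual opinions altogether. Their learner intervenes repeatedly and observes only the noisy objective value. They treat this as a rank-one matrix bandit and state a regret bound of $\widetilde O(\max\{1/\kappa,\sqrt n\}\sqrt{nT})$, where $\kappa$ measures the diversity of the interventions. They give no lower bound.

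This leaves open the actual cost of not knowing the opinions. One might expect $n\sqrt T$, which is optimal for rank-one bandits on the unit ball (Lattimore & Hao, 2021). We show that link recommendation is easier by a factor of $\sqrt{n/k}$.

**Our Contributions.**

1. We give an algorithm with regret $\widetilde O(\sqrt{nkT}+nk^2)$ on every network when each agent receives a bounded number of new links. No such cap is needed on networks of bounded degree (Theorem 1). The best unconditional bound we know from earlier work is $\widetilde O(n\sqrt{kT})$.
2. We prove a matching lower bound for each fixed network (Theorem 3a).
3. We show that fractional weights raise the minimax regret to $\widetilde\Theta(n\sqrt T)$, even for $k=1$ (Theorems 1 and 3b). On networks of bounded average degree, an efficient algorithm attains this rate (Theorem 2).
4. We show that restricting recommendations to pairs across two communities can raise the regret for $k=1$ from $\widetilde O(\sqrt{nT})$ to $\Omega(n\sqrt T)$ (Theorem 3c).

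**Technical Challenges.** To reach the optimal rate, a learner must test $k$ links at once. These links interact through a matrix inverse, so the feedback is not a sum of individual effects. We separate the effects by sampling links with determinantal weights.

The second difficulty concerns explore-then-refine algorithms. Linearizing around an estimate leaves a quadratic error, which a linear bandit algorithm may amplify by $\sqrt n$. This would lead to regret $n^{3/4}\sqrt{kT}$. We cancel the error with independent estimates, and we build an experimental design that does not overfit their noise. Appendix A compares these steps with earlier work.

## 2 Background

### 2.1 The FJ Model

Let $L_0$ be the Laplacian of an undirected graph with nonnegative weights on a set $V$ of $n\ge2$ agents. Put
$$A=I+L_0,\qquad D=\max_i A_{ii}.$$
Thus $D$ is one plus the largest weighted degree. The innate opinions $s\in[-1,1]^n$ have mean zero. The equilibrium opinions are $z=A^{-1}s$. The forest matrix $A^{-1}$ is nonnegative with unit row sums, so $\|z\|_\infty\le1$. Polarization plus disagreement equals $\|z\|^2+z^\top L_0z=s^\top A^{-1}s$.

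### 2.2 Offline Problem: Adding Links

An intervention $w$ adds weight $w_e\ge0$ to each pair $e=\{i,j\}$, either creating a tie or strengthening one. With $b_e=e_i-e_j$, define
$$L_w=\sum_e w_eb_eb_e^\top,\qquad X_w=(A+L_w)^{-1},\qquad f(w)=s^\top X_ws.$$
We identify a set of pairs with its indicator vector and write $\deg_w(i)=\sum_{e\ni i}w_e$. The offline problem is to minimize $f$ over a family $\mathcal W$.

**Definition 1.** For an integer $1\le k\le n$, a compact family $\mathcal W$ is *$k$-admissible* if all its members have total weight at most $k$, and it contains every matching with at most $k$ edges, including the empty one. Its parameters are
$$h=\max_{w\in\mathcal W,\ i\in V}\min\{\deg_w(i),A_{ii}\},\qquad \nu=\min\{n,\ k+\log|\mathcal W|\}.$$

Always $1\le h\le\min\{k,D\}$. The parameter $h$ is large only if a hub of the existing network can receive many new links.

| Family with budget $k$ | $h$ | $\nu$ |
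|---|---|---|
| Links, at most $c$ per agent | $\le c$ | $O(k\log n)$ |
| Links, no cap | $\le\min\{k,D\}$ | $O(k\log n)$ |
| $\mathcal W_{\rm frac}$: real weights with $\deg_w\le1$ | $1$ | $n$ |

## 3 Problem Formulation

**Online Learning Protocol.** We use the protocol of Cinus et al. (2026). The learner knows $A$, $\mathcal W$ and $T$, but not $s$. In round $t$ it selects $w_t\in\mathcal W$ and observes $Y_t=f(w_t)+\eta_t$, where the $\eta_t$ are independent $N(0,1)$ variables.

**Objective and Regret.** We study the expected regret
$$R_T=\mathbb E\sum_{t=1}^T\Big(f(w_t)-\min_{w\in\mathcal W}f(w)\Big).$$

**Boundedness.** The *gain* of $w$ is
$$g(w)=f(0)-f(w)=z^\top G_wz,\qquad G_w=A-AX_wA=L_w-L_wX_wL_w.$$
The matrix $G_w$ is supported on the agents touched by $w$, and $G_w\mathbf 1=0$. Define $d_w(i)=\min\{1,\deg_w(i)\}$, so that $\sum_i d_w(i)\le2k$.

**Lemma 1.** For $w\in\mathcal W$, we have $0\preceq G_w\preceq L_w$ and $G_w\preceq2h\operatorname{diag}(d_w)$.

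*Proof.* Completing the square gives
$$x^\top G_wx=\min_y\{y^\top Ay+(x-y)^\top L_w(x-y)\}.$$
This proves the first claim. For the second, use $A\preceq2\operatorname{diag}(A_{ii})$ and $L_w\preceq2\operatorname{diag}(\deg_w)$. Choose $y_i=x_i$ if $A_{ii}<\deg_w(i)$, and $y_i=0$ otherwise. ∎

Gains do not change when a constant is added to $z$. For the upper bounds, we fix a set $U_0$ of $k$ agents and **shift $z$ to have mean zero on $U_0$**, so that $\|z\|_\infty\le2$. Let $\Gamma\le4k$ be the sum of the $k$ largest values $z_i^2$. By Lemma 1,
$$0\le g(w)\le\min\{4k,\ 4h\Gamma\}.\tag{1}$$
This also bounds the regret of a single round.

**Notation.** Let $\iota=\lceil C_0\log(nT)\rceil$ for a sufficiently large absolute constant $C_0$. Constants in $O(\cdot)$ are absolute and independent of $C_0$. The notation $\widetilde O(\cdot)$ also hides powers of $\iota$. We write $\|x\|_B^2=x^\top Bx$.

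An event holds *with high probability* if, given the past, it fails with probability at most $(n\iota)^{O(1)}e^{-\iota/2}$. Our analysis uses $(n\iota)^{O(1)}$ such events. By (1), their failures contribute $O(1)$ to the regret.

## 4 Algorithm and Regret Analysis

Stage 1 finds an *anchor*, a $k$-sparse unit vector that is strongly correlated with $z$. The anchor lets us measure $z$ linearly. Stage 2 uses these measurements to eliminate poor interventions. The subroutines are defined below, and the algorithm stops whenever round $T$ is reached.

> **Algorithm 1: Anchor-Then-Refine**
>
> **Stage 1.** For $r=k,k/2,\dots$ while $r\ge1/T$, with $\tau=r/(10\sqrt{k\iota})$:
>
> 1. Split $V$ into $\lceil n/k\rceil$ blocks of size at most $k$. Call $\mathrm{Probe}(U_0\cup J,\tau)$ for each block $J$, to estimate $z_i^2$ for $i\in J$. Let $U_1$ contain the $k$ agents with the largest estimates.
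> 2. Call $\mathrm{Probe}(U_0\cup U_1,\tau)$. Let $\lambda$ be the largest eigenvalue of the $U_1\times U_1$ submatrix of its output, with unit eigenvector $a$.
> 3. If $\lambda\ge6r$, go to Stage 2.
>
> If this loop ends, play $w=0$ thereafter.
>
> **Stage 2.** Set $\mathcal A=\mathcal W$. For $\delta=k,k/2,\dots$ while $\delta\ge h\sqrt{\nu n/T}$, with $\varepsilon^2=\delta/(h\nu\iota^4)$:
>
> 4. Calibrate the anchor and build a design $S$ from $\mathcal A$.
> 5. Play the design and form the estimates $\hat g$ in (5).
> 6. Keep in $\mathcal A$ only those $w$ with $\hat g(w)\ge\max_{\mathcal A}\hat g-2\delta$.
>
> Play any member of $\mathcal A$ thereafter.

### 4.1 Stage 1: Find an Anchor

For $U\subseteq V$, let $\mathbb S_U$ be the space of symmetric matrices supported on $U\times U$ with zero row sums. Our first result shows that the aggregate is nearly as informative as a separate reading on each of $k$ links, whatever the network.

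**Proposition 1 (Per-link information).** If $|U|\le3k$, there is an efficiently samplable distribution $\mu$ on matchings in $U$ with at most $k$ edges such that
$$\sum_{e\subseteq U}(b_e^\top\Delta b_e)^2\le O(k\log^4(2k))\ \mathbb E_{F\sim\mu}\langle G_F,\Delta\rangle^2\qquad\text{for all }\Delta\in\mathbb S_U.\tag{2}$$

**Corollary 1 (Probes).** Let $U_0\subseteq U$, $|U|\le3k$ and $\tau>0$. There is a procedure $\mathrm{Probe}(U,\tau)$ that uses $\widetilde O(k/\tau^2+k^2)$ rounds and returns a symmetric matrix $\widehat\Theta$. Given the matchings played, $\widehat\Theta$ is Gaussian with mean $z_Uz_U^\top$, and for unit vectors $x,x'$,
$$\operatorname{Var}(x^\top\widehat\Theta x')\le\tau^2,\qquad \operatorname{Var}(\widehat\Theta_{ii})\le\tau^2/k.$$

**Proposition 2 (Anchor).** With high probability, Stage 1 incurs regret $\widetilde O(h\sqrt{nkT}+nk^2)$. If it proceeds to Stage 2, then $\beta=\langle a,z\rangle$ satisfies $\beta^2\in[5\lambda/6,7\lambda/6]$ and $\beta^2\le\Gamma\le3\lambda/2$.

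### 4.2 Stage 2: Refine without Linearization Bias

Fix one phase, with accuracy $\delta$ and active set $\mathcal A$.

**Calibration and sketches.** Call $\mathrm{Probe}(U_0\cup U_1,\varepsilon\sqrt{k\lambda/n})$. Let $\hat\beta^2$ be $a^\top\widehat\Theta a$ clipped to $[5\lambda/6,7\lambda/6]$, and put $\rho=\beta/\hat\beta$. Then $\rho^2\in[1/2,2]$, and with high probability
$$|\rho^{-2}-1|=O\big(\varepsilon\sqrt{k\iota/(n\Gamma)}\big).\tag{3}$$

**Lemma 2 (Sketches).** For any positive precisions $\pi_1,\dots,\pi_n$, the learner can obtain a *sketch* $y=\rho z+\xi$. Given the past and the matchings played, $\xi$ is centered Gaussian with covariance at most $\operatorname{diag}(\pi)^{-1}$. The number of rounds is
$$\widetilde O\Big(\Gamma^{-1}\Big(k\max_i\pi_i+\sum_i\pi_i\Big)+nk\Big).$$

The factor $\Gamma^{-1}$ cancels against the per-round regret in (1). This is why we need no lower bound on the strength of the opinions.

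**The design.** Fix $v_0\in\mathcal A$. Put $H_w=(G_w-G_{v_0})/(4h)$ and $\bar d_w=(d_w+d_{v_0})/2$. Lemma 1 gives $G_w^2\preceq4h^2\operatorname{diag}(d_w)$, and hence
$$H_w^2\preceq\operatorname{diag}(\bar d_w),\qquad \|H_w\|_F^2\le2k.\tag{4}$$
For a list $S=(v_1,\dots,v_N)$ of active interventions and $\alpha\in\mathbb R^N$, define
$$H(\alpha)=\sum_{l=1}^N\alpha_lH_{v_l},\qquad B_S=\operatorname{diag}\Big(k\mathbf 1+\sum_{l=1}^N\bar d_{v_l}\Big)^{-1}.$$

Let $\gamma=1/(10\iota)$. We grow $S$ from the empty list in passes $j=1,\dots,\iota$. At the start of pass $j$, freeze $B_j=B_S$ and take a fresh sketch $y_j$ with all precisions equal to $\varepsilon^{-2}$. Define the linear feature map
$$\phi_j(M)=\Big(\frac{\gamma^2}{\varepsilon\sqrt\iota}B_j^{1/2}My_j,\ \frac{\gamma}{\sqrt k}M\Big)\in\mathbb R^n\oplus\mathbb R^{n\times n},$$
where the second component carries the Frobenius norm. The *leverage* of $w$ relative to the current list is
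$$\ell(w)=\min_\alpha\big\{\|\alpha\|^2+\|\phi_j(H_w-H(\alpha))\|^2\big\}.$$
While some $w\in\mathcal A$ has $\ell(w)>(1+j/\iota)^2$, append it to $S$.

Stop at the first pass that appends nothing. If there is no such pass, play arbitrarily thereafter. Let $\alpha_w$ be the minimizer in the final pass, and put $M_w=H_w-H(\alpha_w)$.

**Proposition 3 (Design).** With high probability the construction stops with $|S|=O(n\iota)$, and every $w\in\mathcal A$ satisfies
$$\|\alpha_w\|\le2,\qquad\|M_w\|_F=O(\iota\sqrt k),\qquad\|M_wz\|_{B_S}=O(\varepsilon\iota^{5/2}).$$

The last bound concerns the true opinions, although the design was chosen from noisy sketches.

**The estimator.** For each $v_l\in S$, play both $v_0$ and $v_l$ exactly $m=\lceil\nu\iota^2/\delta^2\rceil$ times. Let $\bar Y_l$ be the first average minus the second. Take two more sketches $y''$ and $y'$, in that order, with covariance at most $k\varepsilon^2B_S$. Set
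$$\hat g(w)=\sum_l\alpha_{w,l}\bar Y_l+4h\,y'^\top M_wy''.\tag{5}$$
This function is continuous in $w$, so the active sets remain compact.

**Proposition 4 (Estimation error).** With high probability, $|\hat g(w)-g(w)+g(v_0)|\le\delta$ for all $w\in\mathcal A$.

### 4.3 Regret Analysis

**Theorem 1 (Upper bound).** For every network, every $k$-admissible family, every $s$ and every $T$, Algorithm 1 satisfies
$$R_T=\widetilde O\big(h\sqrt{\nu nT}+nk^2\big).$$
In particular, $R_T=\widetilde O(h\sqrt{nkT}+nk^2)$ if the added weights are integers.

Stage 2 searches the active set, which may be exponentially large. For convex families, a single offline optimization can replace it.

**Theorem 2 (Convex families).** Let $\mathcal W$ be convex and $k$-admissible. Run Stage 1 and set $\hat\beta^2=\lambda$. Take one sketch $y$ with all precisions equal to $\sqrt{T\operatorname{tr}(A)/(hn)}$, and commit to an offline optimum for the opinion vector $Ay$. Then
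$$R_T=\widetilde O\big(\sqrt{hn\operatorname{tr}(A)\,T}+h\sqrt{nkT}+nk^2\big).$$
Apart from the offline call, the expected running time is polynomial.

**Theorem 3 (Lower bounds).** There is an absolute constant $c>0$ such that, in each case below, every algorithm incurs the stated regret for some $s$.

- **(a)** Take any network and any $k$-admissible family, and put $n'=n/\log_2(2D)$. If $k\le cn'/h$ and $T\ge nD^4/k$, then $R_T\ge ch^{-3/2}\sqrt{n'kT}$.
- **(b)** Take any network and the family $\mathcal W_{\rm frac}$ with $k\le n/4$. If $T\ge(nD)^6$, then $R_T\ge cn\sqrt T$.
- **(c)** Let $n\ge4$ be even, and take the complete network with weights $1/n$. Suppose the only interventions are single links between two fixed halves of $V$. If $T\ge n^2$, then $R_T\ge cn\sqrt T$.

**Corollary 2 (Minimax regret).** Fix any network with $D\le n^{O(1)}$. For an integer admissible family with $h=O(1)$, the minimax regret is $\widetilde\Theta(\sqrt{nkT})$ under the conditions of Theorem 3a and $T\ge nk^3$. For $\mathcal W_{\rm frac}$, it is $\widetilde\Theta(n\sqrt T)$ under the conditions of Theorem 3b.

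## 5 Conclusion

With a bounded number of recommendations per agent, unknown opinions cost $\sqrt{nkT}$ regret up to logarithms, regardless of the network's shape. Fractional weights make the offline problem convex, but raise this cost to $n\sqrt T$.

Several questions remain open. Our bounds differ by a power of $h$ when hubs can receive many links, and we do not know whether the additive term $nk^2$ is necessary. Stage 2 takes time exponential in $k$. Finally, we allow every pair to be linked or reinforced. Theorem 3c shows that restricting the candidate pairs, as Zhu et al. (2021) do, can change the rate.

## Ethics Statement

Lemma 2 recovers individual equilibrium opinions, up to a common shift and scale, from aggregate measurements. Aggregation alone therefore does not protect privacy against an operator who controls the links.

# Appendix

## A Comparison with Existing Bandit Results

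Phased elimination in dimension $n^2$ with $n^{O(k)}$ arms has regret $\widetilde O(n\sqrt{kT})$ (Lattimore & Szepesvári, 2020, Ch. 22). Stage 2 uses the same elimination scheme. For general rank-one problems, Lu et al. (2021) obtain $\widetilde O(n^{3/2}\sqrt T)$. Bounds for explore-then-refine algorithms depend on the conditioning of the arms and the signal (Jun et al., 2019; Jang et al., 2024). Rank-one and matching bandits also have rates that improve on the number of pairs, but they observe individual entries of a rank-one matrix (Katariya et al., 2017; Sentenac et al., 2021).

The bound of Cinus et al. (2026) concerns general finite families and is at least $n\sqrt T$ for every $\kappa$. Their curvature condition also needs adjustment. Their error cone contains $\Delta=s\mathbf 1^\top+\mathbf 1s^\top$, and $\langle X,\Delta\rangle=0$ for every forest matrix $X$. Hence $\kappa_{\min}=0$ as defined there, unless such directions are excluded.

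Our proofs borrow several ideas:

- Determinantal reweighting as a way to make inverses unbiased comes from Dereziński & Warmuth (2017) and Dereziński & Mahoney (2019).
- Lattimore & Hao (2021) use a warm start to turn quadratic measurements into linear ones.
- Sample splitting for quadratic functionals is classical (Bickel & Ritov, 1988).
- The amplification of misspecification is analyzed by Lattimore et al. (2020), and its effect on low-rank bandits by Jedra et al. (2024).
- The lower bounds adapt the changes of measure of Auer et al. (2002) and Shamir (2013).

To our knowledge, Propositions 1 and 3 are new.

## B Proofs for Stage 1

### B.1 Auxiliary Results

**Gaussian maxima.** Let $\xi\in\mathbb R^N$ be centered Gaussian, with $\operatorname{Var}\langle x,\xi\rangle\le\sigma^2$ for all $x\in\mathcal V$. With probability at least $1-2e^{-\iota/2}$,
$$\sup_{x\in\mathcal V}|\langle x,\xi\rangle|\le2\sigma\sqrt{\min\{N,\log|\mathcal V|\}+\iota}.\tag{6}$$
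This follows from a union bound or from concentration of the norm of a standard Gaussian vector.

**Matrix Gaussian series** (Tropp, 2012). Let $Z$ be an $n\times N$ matrix with centered, jointly Gaussian entries. If $\|\mathbb EZZ^\top\|$ and $\|\mathbb EZ^\top Z\|$ are at most $\sigma^2$, then $\Pr(\|Z\|>\sigma\sqrt\iota)\le(n+N)e^{-\iota/2}$.

**Matrix Chernoff bound** (Tropp, 2012). Take $m$ independent positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $R$. Their average is at least $I/2$ with probability at least $1-Ne^{-m/(8R)}$.

**Markov's polynomial inequality.** A polynomial $Q$ of degree at most $q$ satisfies $\max|Q'|\le16q^2\max|Q|$, with both maxima taken over $[0,1/8]$.

### B.2 Proof of Proposition 1

Fix a matching $\mathcal M$ in $U$ with at most $k$ edges.

**Determinantal sampling.** For $p\in(0,1)^{\mathcal M}$ and $F\subseteq\mathcal M$, put
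$$P_p(F)=\frac{\det(A+L_F)}{\det(A+L_p)}\prod_{e\in F}p_e\prod_{e\in\mathcal M\setminus F}(1-p_e).$$
The determinant and the adjugate of $A+L_w$ are affine in each $w_e$, since $b_eb_e^\top$ has rank one. Hence $P_p$ is a probability distribution, and $\mathbb EX_F=X_p$. It follows that $\mathbb EG_F=G_p$. Conditional probabilities are also ratios of determinants, so $F$ can be sampled one edge at a time.

In the parameters $\theta_e=\log(p_e/(1-p_e))$, these distributions form an exponential family. Its log-partition function is $\sum_e\log(1+e^{\theta_e})+\log\det(A+L_p)$. Differentiate it twice at a point where all $p_e$ equal a scalar $p$. With $r_{ee'}=b_e^\top X_pb_{e'}$, the indicator vector of $F$ has covariance
$$p(1-p)\operatorname{diag}\big(1+(1-2p)r_{ee}\big)-p^2(1-p)^2\,(r_{ee'}^2)_{e,e'}\ \preceq\ 3p(1-p)I.$$
Here we used $0\le r_{ee}\le2$ and the Schur product theorem.

Differentiating $\mathbb EG_F=G_p$ in $\theta_e$ gives
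$$\operatorname{Cov}\big(1_{e\in F},\langle G_F,\Delta\rangle\big)=p(1-p)\psi_e(p),\qquad \psi_e(p)=(AX_pb_e)^\top\Delta\,(AX_pb_e).$$
Apply Cauchy–Schwarz to $\sum_e\psi_e(p)1_{e\in F}$ and $\langle G_F,\Delta\rangle$. This yields
$$\mathbb E_{P_p}\langle G_F,\Delta\rangle^2\ge\tfrac13p(1-p)\|\psi(p)\|^2.\tag{7}$$

**Extrapolation to $p=0$.** We have $AX_p=(I+pL_{\mathcal M}A^{-1})^{-1}$ and $\|L_{\mathcal M}A^{-1}\|\le2$. The coefficient of $p^l$ in $\psi_e$ therefore has absolute value at most $2(l+1)2^l\|\Delta\|$. So on $[0,1/8]$, the degree-$q$ Taylor polynomial $Q$ of $\psi$ satisfies
$$\|Q(p)-\psi(p)\|\le\sqrt k\,2^{1-q}\|\Delta\|.$$

Consider the grid $\{j/(32q^2):1\le j\le4q^2\}$. Every point of $[0,1/8]$ is within $1/(32q^2)$ of it. Markov's inequality, applied to $\langle Q(0),Q(p)\rangle$, gives $\|Q(0)\|\le2\max_{\rm grid}\|Q(p)\|$.

Choose $p$ uniformly from the grid and then draw $F\sim P_p$. Since $Q_e(0)=b_e^\top\Delta b_e$, inequality (7) gives
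$$\sum_{e\in\mathcal M}(b_e^\top\Delta b_e)^2\le O(q^4)\,\mathbb E\langle G_F,\Delta\rangle^2+32k4^{-q}\|\Delta\|^2.\tag{8}$$

**Covering all pairs.** By edge coloring, the pairs in $U$ can be partitioned into at most $6k$ matchings of size at most $k$. Let $\mu$ choose one of them uniformly and then sample as above.

Let $P$ be the centering projection on $U$, and let $K_{ij}=\Delta_{ii}+\Delta_{jj}-2\Delta_{ij}$. Then $\Delta=-\frac12PKP$, so
$$\|\Delta\|_F^2\le\sum_{e\subseteq U}(b_e^\top\Delta b_e)^2.\tag{9}$$
Sum (8) over the matchings, and take the least $q$ with $4^q\ge384k^2$. By (9), the error terms total at most half of the left side. This proves (2). ∎

### B.3 Proof of Corollary 1

By (2) and (9), the second-moment operator of $G_F$ on $\mathbb S_U$ has least eigenvalue $1/\widetilde O(k)$. Also $\|G_F\|_F^2\le4k$. Draw $m=\widetilde O(k/\tau^2+k^2)$ matchings from $\mu$, with a sufficiently large logarithmic factor. By the matrix Chernoff bound, with probability at least $1/2$ their empirical distribution satisfies (2) with the constant doubled. Check this before playing, and redraw if it fails.

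Play each drawn matching $F$ and the empty intervention once. The difference of the observations is $\langle G_F,Pz_Uz_U^\top P\rangle+N(0,2)$. Least squares over $\mathbb S_U$ gives unbiased, jointly Gaussian estimates $\widehat K_{ij}$ of $(z_i-z_j)^2$, for $i<j$. By (2), their covariance is at most $\widetilde O(k/m)I$. Extend $\widehat K$ symmetrically, with zero diagonal.

Put $u=\mathbf 1_{U_0}/k$ and $\Pi=I-\mathbf 1_Uu^\top$. Then $\Pi\mathbf 1_U=0$, $\Pi z_U=z_U$ and $\|\Pi\|\le3$. Return $\widehat\Theta=-\frac12\Pi\widehat K\Pi^\top$. It has mean $z_Uz_U^\top$, and its unit bilinear forms have variance $\widetilde O(k/m)$. Finally,
$$\widehat\Theta_{ii}=e_i^\top\widehat Ku-\tfrac12u^\top\widehat Ku$$
has variance $\widetilde O(1/m)$, because $\|u\|^2=1/k$. ∎

### B.4 Proof of Proposition 2

Consider level $r$. With high probability, every diagonal estimate in Step 1 has error at most $r/k$. Hence $\|z_{U_1}\|^2\ge\Gamma-2r$.

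Apply (6) to a $1/4$-net of the unit sphere of size at most $9^k$. This shows that the submatrix in Step 2 has operator-norm error at most $r$. Therefore
$$\Gamma\le\lambda+3r,\qquad|\beta^2-\lambda|\le r,\qquad\beta^2\le\Gamma.$$
When $\lambda\ge6r$, these are the claimed inequalities. Otherwise $\Gamma\le9r$.

Every executed level thus has $r\ge\Gamma/18$. Level $r$ uses $\widetilde O(nk/r^2+nk)$ rounds, and there are $O(\iota)$ levels. By (1), the regret is at most
$$4h\Gamma\min\{T,\widetilde O(nk/\Gamma^2)\}+\widetilde O(nk^2)=\widetilde O(h\sqrt{nkT}+nk^2).$$
If the loop ends without an anchor, then $\Gamma\le18/T$ and the remaining regret is $O(h)$. ∎

## C Proofs for Stage 2

### C.1 Proof of Lemma 2

Sort the agents by decreasing precision and split them into consecutive blocks of size $k$, the last possibly smaller. For each block $J$, call $\mathrm{Probe}(U_0\cup U_1\cup J,\tau_J)$ with $\tau_J^2=\hat\beta^2/\max_J\pi_i$. Set $y_J=(\widehat\Theta a)_J/\hat\beta$.

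The blocks are independent, and Corollary 1 gives the claimed mean and covariance. The number of rounds follows from $\hat\beta^2=\Theta(\Gamma)$ and
$$\sum_Jk\max_J\pi_i\le k\max_i\pi_i+\sum_i\pi_i.\qquad∎$$

### C.2 Fresh Noise on a Fixed Design

**Lemma 3.** Fix a list $S$ of length $O(n\iota)$. Let $\xi$ be centered Gaussian with covariance $\Sigma\preceq\varepsilon^2I$. With high probability $\|\xi\|_\infty\le\varepsilon\sqrt\iota$, and for all $w$ and $\alpha$,
$$\|H_w\xi\|_{B_S}\le\varepsilon\sqrt{2\iota},\qquad \|H(\alpha)\xi\|_{B_S}\le\varepsilon\sqrt\iota\,\big(\|\alpha\|^2+\|H(\alpha)\|_F^2/k\big)^{1/2}.$$

*Proof.* The bound on $\|\xi\|_\infty$ is a union bound. Together with (4) and $B_S\preceq I/k$, it gives the first inequality.

Define $C\succeq I$ by $\alpha^\top C\alpha=\|\alpha\|^2+\|H(\alpha)\|_F^2/k$, and put
$$Z=B_S^{1/2}\,[H_{v_1}\xi,\dots,H_{v_N}\xi]\,C^{-1/2}.$$
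By (4),
$$\mathbb EZZ^\top\preceq B_S^{1/2}\Big(\sum_lH_{v_l}\Sigma H_{v_l}\Big)B_S^{1/2}\preceq\varepsilon^2I.$$
Also $\mathbb E\|H(\alpha)\xi\|_{B_S}^2\le\varepsilon^2\|H(\alpha)\|_F^2/k$, so $\mathbb EZ^\top Z\preceq\varepsilon^2I$. The Gaussian series bound gives $\|Z\|\le\varepsilon\sqrt\iota$. ∎

### C.3 Proof of Proposition 3

Let $S_j$ be the list at the start of pass $j$, and let $N_j$ be the number of additions in that pass. Write $y_j=\rho z+\xi_j$. The list $S_j$ is determined before $\xi_j$ and $\xi_{j+1}$ are drawn, so we may apply Lemma 3 to it with either noise vector. The required bound on its length follows inductively from the argument below.

During pass $j$, let $\Lambda=I+\sum_{v\in S}\phi_j(H_v)\phi_j(H_v)^\top$ for the current list $S$. The ridge regression identity gives
$$\ell(w)=\phi_j(H_w)^\top\Lambda^{-1}\phi_j(H_w).$$

**The first pass is short.** Each addition at least doubles $\det\Lambda$. Since $\varepsilon^{-2}\le\iota^4\sqrt T$, the first component of each feature has squared norm at most $\sqrt T$. The second has squared norm at most $2\gamma^2$. Bounding $\det\Lambda$ by the product of the determinants of its two diagonal blocks gives
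$$2^{N_1}\le(1+N_1\sqrt T)^n\,e^{2\gamma^2N_1}.$$
Hence $N_1=O(n\log(nT))$.

**Changing the sketch.** Fix $w$, and let $\alpha$ attain its leverage at the end of pass $j<\iota$. Write $\alpha=\alpha'+\alpha''$, where $\alpha'$ is supported on $S_j$ and $\alpha''$ on the $N_j$ additions. With $M=H_w-H(\alpha)$,
$$\|(\alpha,\phi_j(M))\|\le1+j/\iota\le2,\qquad\text{and so}\qquad\|M\|_F\le2\sqrt k/\gamma.\tag{10}$$

Define the linear map
$$\mathcal N(M)=\frac{\gamma^2}{\varepsilon\sqrt\iota}B_{j+1}^{1/2}M(\xi_{j+1}-\xi_j),$$
with values in the first component of the feature space. Since $B_{j+1}\preceq B_j$, we have $\|\phi_{j+1}(M)-\mathcal N(M)\|\le\|\phi_j(M)\|$.

By Lemma 3, $\|\mathcal N(H_v)\|\le3\gamma^2$ for every $v$. The same lemma shows that
$$\mathcal K:\ \big(\alpha',H(\alpha')/\sqrt k\big)\longmapsto\mathcal N(H(\alpha')),\qquad\alpha'\in\mathbb R^{S_j},$$
is a linear map of norm at most $2\gamma^2$ on a subspace of $\mathbb R^{S_j}\oplus\mathbb R^{n\times n}$. Extend it by zero on the orthogonal complement. Substituting $H(\alpha')=H_w-M-H(\alpha'')$ gives
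$$\mathcal N(M)=\Big[\mathcal N(H_w)-\mathcal K\big(\alpha',(H_w-M)/\sqrt k\big)\Big]+E\alpha'',$$
where
$$E\alpha''=\mathcal K\big(0,H(\alpha'')/\sqrt k\big)-\mathcal N(H(\alpha'')).$$

By (4) and (10), the bracket has norm at most $3\gamma^2+2\gamma^2(2+\sqrt2+2/\gamma)\le5\gamma$. The matrix $E$ does not depend on $w$. It has $N_j$ columns, each of norm at most $6\gamma^2$. Thus every active $w$ has a representation
$$\phi_{j+1}(H_w)=\sum_l\alpha_l\phi_{j+1}(H_{v_l})+u+E\alpha'',\qquad\|(\alpha,u)\|\le1+j/\iota+5\gamma.\tag{11}$$

**Later passes shrink geometrically.** Suppose $w$ is appended in pass $j+1$, with leverage $\ell>(1+(j+1)/\iota)^2$. Put $x=\Lambda^{-1}\phi_{j+1}(H_w)$, so that $\|x\|_\Lambda^2=\ell$. Take the inner product of (11) with $x$ and apply Cauchy–Schwarz:
$$\ell\le(1+j/\iota+5\gamma)\sqrt\ell+2\|E^\top x\|.$$
Because $1/\iota=10\gamma$, this implies $\|E^\top x\|^2\ge6\gamma^2\ell$.

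By the Sherman–Morrison formula, appending $w$ decreases $\operatorname{tr}(E^\top\Lambda^{-1}E)$ by $\|E^\top x\|^2/(1+\ell)\ge3\gamma^2$. This trace is nonnegative and is initially at most $36\gamma^4N_j$. Hence
$$N_{j+1}\le12\gamma^2N_j\le N_j/2.$$
For large $C_0$, some pass $j\le\iota$ therefore appends nothing, and $|S|\le2N_1$.

**The final pass.** Here $S=S_j$. The bound $\ell(w)\le4$ gives the claims on $\alpha_w$ and $\|M_w\|_F$, and also $\|M_wy_j\|_{B_S}=O(\varepsilon\iota^{5/2})$. For any $\xi$ satisfying the conclusion of Lemma 3 for $S$,
$$\|M_w\xi\|_{B_S}\le\|H_w\xi\|_{B_S}+\|H(\alpha_w)\xi\|_{B_S}=O(\varepsilon\iota^{3/2}).\tag{12}$$
Apply this to $\xi_j$, and use $\rho z=y_j-\xi_j$ with $\rho^2\ge1/2$. ∎

### C.4 Proof of Proposition 4

Write $y'=\rho z+\xi'$ and $y''=\rho z+\xi''$. Let $\zeta_l\sim N(0,2/m)$ be the noise in $\bar Y_l$. The estimation error equals
$$\langle\alpha_w,\zeta\rangle+4h\Big[\xi'^\top M_wy''+\rho\,z^\top M_w\xi''+(\rho^2-1)\,z^\top M_wz\Big].$$
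By (6) and Proposition 3, the first term is $O(\sqrt{\nu\iota/m})$, uniformly in $w$.

Since $k\varepsilon^2B_S\preceq\varepsilon^2I$, inequality (12) applies to $\xi''$. Hence both $\|M_wy''\|_{B_S}$ and $\|M_wz\|_{B_S}$ are $O(\varepsilon\iota^{5/2})$. Each of the first two terms in the bracket is therefore conditionally Gaussian, with standard deviation $O(\varepsilon^2\sqrt k\,\iota^{5/2})$. By (6), they are uniformly $O(\varepsilon^2\sqrt{k\nu}\,\iota^3)$.

For the last term, observe that
$$\|z\|_{B_S^{-1}}^2\le k\|z\|^2+2|S|\Gamma=O(n\iota\Gamma).$$
Cauchy–Schwarz gives $|z^\top M_wz|=O(\varepsilon\iota^3\sqrt{n\Gamma})$. By (3), the last term in the bracket is $O(\varepsilon^2\sqrt k\,\iota^{7/2})$.

Since $k\le\nu$, our choices of $m$ and $\varepsilon$ make the total error $O(\delta/\sqrt\iota)$. This is at most $\delta$ for large $C_0$. ∎

## D Proofs of the Upper Bounds

### D.1 Proof of Theorem 1

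Proposition 2 covers Stage 1. By Proposition 4 and induction, an optimal intervention stays active. Moreover, every intervention active in the phase with accuracy $\delta$ has gap at most $8\delta$.

Playing the design in that phase therefore costs at most $16\delta|S|m=\widetilde O(\nu n/\delta+nk)$.

The phase also uses one calibration and at most $\iota+2$ sketches. Each sketch has precisions
$$\pi_i\le\varepsilon^{-2}\Big(1+\frac1k\sum_l\bar d_{v_l}(i)\Big),$$
so $k\max_i\pi_i+\sum_i\pi_i=\widetilde O(n/\varepsilon^2)$. By Corollary 1 and Lemma 2, these calls take $\widetilde O(n/(\Gamma\varepsilon^2)+nk)$ rounds. By (1), they cost
$$\widetilde O(hn/\varepsilon^2+nk^2)=\widetilde O(h^2\nu n/\delta+nk^2).$$

Sum over the $O(\iota)$ phases with $\delta\ge h\sqrt{\nu n/T}$. The final intervention has gap at most $8h\sqrt{\nu n/T}$. Both contributions satisfy the stated bound. ∎

### D.2 Proof of Theorem 2

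Let $\hat w$ minimize $\hat s^\top X_w\hat s$ over the convex set $\mathcal W$, and put $\hat z=X_{\hat w}\hat s$. First-order optimality gives $\hat z^\top L_w\hat z\le\hat z^\top L_{\hat w}\hat z$ for all $w\in\mathcal W$. Hence, for every vector $x$,
$$\begin{aligned}x^\top X_wx&\ge2x^\top\hat z-\hat z^\top(A+L_w)\hat z\\&\ge2x^\top\hat z-\hat s^\top\hat z\\&=x^\top X_{\hat w}x-\|x-\hat s\|_{X_{\hat w}}^2.\end{aligned}$$

Take $x=\rho Az$ and $\hat s=Ay$. Gaps under $x$ are $\rho^2$ times the true gaps, and $X_{\hat w}\preceq A^{-1}$. So the true gap of $\hat w$ is at most $2\xi^\top A\xi$.

With common precision $\pi$, this gap has expectation at most $2\operatorname{tr}(A)/\pi$. The sketch costs $\widetilde O(hn\pi+nk^2)$. Substitute the stated $\pi$ and add the regret of Stage 1. Apart from the offline call, the algorithm uses only the sampler of Appendix B.2 and linear algebra. ∎

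## E Proof of Theorem 3

### E.1 Part (a)

By pigeonhole, there are $a\ge1$ and a set $V'$ of $N\ge n'$ agents with $a\le A_{ii}<2a$ on $V'$. Put $A'=A-\mathbf 1\mathbf 1^\top/n$. This is a Laplacian, and $A'_{ii}\in[a/2,2a]$ on $V'$.

Draw distinct agents $i_1,\dots,i_k$ uniformly from $V'$. Draw independent amplitudes $t_1,\dots,t_k$ uniformly from $[1,2]$. For a small absolute constant $c_1$, set
$$x=\tau\sum_lt_le_{i_l},\qquad s=A'x,\qquad\tau^2=c_1h^{-3/2}\sqrt{N/(kT)}.$$
Then $s$ has mean zero and $\|s\|_\infty\le2\tau D\le1$. Also $f(w)=x^\top A'x-x^\top G_wx$.

For a matching $F$ we have $X_F\preceq(I+L_F)^{-1}$, so $G_F\succeq L_F/3$. Matching the hidden agents to $k$ others therefore gains at least $k\tau^2/3$.

Let $q_i\in[0,1]$ be the average of $d_w(i)$ over the $T$ interventions played. By Lemma 1, the learner's average gain is at most $8h\tau^2\sum_lq_{i_l}$. It suffices to prove $\mathbb Eq_{i_l}\le1/(48h)$, since the regret is then at least $Tk\tau^2/6$.

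**The baseline value reveals little.** Condition on all hidden agents and amplitudes except the $l$-th, and write $x=x'+\tau te_i$. Then
$$x^\top A'x=x'^\top A'x'+\tau^2u,\qquad u=2t\chi_i+t^2A'_{ii},\qquad\chi_i=(A'x')_i/\tau.$$
Over the possible values of $i$, we have $\chi_i\le0$ and $\sum_i|\chi_i|\le4ak$. So all but at most $16k$ of them satisfy $|\chi_i|\le a/4$. Call these values *good*.

For good $i$, we have $u\in[0,8a]$ and $du/dt\ge a/2$. Thus $u$ determines $t$, and the conditional density of $u$ is at most $2/a$.

**Change of measure.** Fix $u$. For each good $i$ at which $u$ is attainable, let $P_{i,u}$ be the law of the history. Let $Q_u$ be its law when the mean feedback is $x'^\top A'x'+\tau^2u-x'^\top G_wx'$.

The two mean feedbacks differ by $2\tau t(G_wx')_i+\tau^2t^2(G_w)_{ii}$. Lemma 1 gives $\|G_wx'\|^2\le8hk\tau^2$ and $\sum_i(G_w)_{ii}^2\le4hk$. Hence
$$\sum_i\mathrm{KL}(Q_u\|P_{i,u})\le192\,hk\tau^4T.$$
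Since $\sum_iq_i\le2k$, Pinsker's inequality and Cauchy–Schwarz give
$$\sum_i\mathbb E_{P_{i,u}}q_i\le2k+10\tau^2\sqrt{NhkT}.$$

There are at least $N/2$ equally likely values of $i$. Integrating over $u$, we obtain
$$\mathbb Eq_{i_l}\le\frac2N\Big[16k+16\big(2k+10\tau^2\sqrt{NhkT}\big)\Big]=\frac{96k}N+\frac{320c_1}h.$$
This is at most $1/(48h)$ when $c$ and $c_1$ are small. ∎

### E.2 Part (b)

Split $V$ into parts $V_+$ and $V_-$ whose sizes $n_+$ and $n_-$ differ by at most one. Put $a=1/(D+1)$ and $z^\circ=a(\mathbf 1_{V_+}-\frac{n_+}n\mathbf 1)$. Let $w^\circ$ spread weight $k$ uniformly over the crossing pairs.

Let $\mathcal U$ be the space of vectors that sum to zero on each part. It has dimension $d=n-2$. For $u\in\mathcal U$ with $\|u\|_\infty\le ak/n$, define
$$\omega_{ij}=w^\circ_{ij}+\frac{u_i}{an_-}-\frac{u_j}{an_+}\qquad(i\in V_+,\ j\in V_-).$$
Then $\omega\in\mathcal W_{\rm frac}$ has total weight $k$, and $L_\omega z^\circ=L_{w^\circ}z^\circ+u$. The vector $s=(A+L_\omega)z^\circ$ has mean zero and lies in $[-1,1]^n$.

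Put $r_w=(L_w-L_{w^\circ})z^\circ$, so that $s=(A+L_w)z^\circ+u-r_w$. Expanding the objective gives
$$f(w)=z^{\circ\top}Az^\circ+ka^2+\big(ka^2-z^{\circ\top}L_wz^\circ\big)+\|u-r_w\|_{X_w}^2.$$
The last two terms are nonnegative and vanish at $w=\omega$, so their sum is the gap of $w$. Only the last term depends on $u$. Also $\frac13A^{-1}\preceq X_w\preceq A^{-1}$, because $L_w\preceq2I$.

Choose a basis $u_1,\dots,u_d$ of $\mathcal U$ that is orthonormal for $A^{-1}$. Take $u=\tau\sum_l\sigma_lu_l$, with independent uniform signs $\sigma_l$ and $\tau^2=1/(8\sqrt T)$. This is allowed, since $\|u\|_\infty\le\tau\sqrt{2Dn}\le ak/n$ when $T\ge(nD)^6$.

The gap of $w$ is at least $\tau^2/3$ times the number of indices with $\operatorname{sign}(u_l^\top A^{-1}r_w)\ne\sigma_l$. Flipping $\sigma_l$ changes the mean feedback by
$$-4\tau\sigma_l\,u_l^\top X_w(u-r_w)+4\tau^2u_l^\top X_wu_l.$$
By Bessel's inequality and $X_wAX_w\preceq X_w$, the squares of these changes sum to at most $32\tau^2\|u-r_w\|_{X_w}^2+32d\tau^4$.

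Let $R$ be the regret averaged over the signs. The average divergence between neighboring instances is then at most $16\tau^2R/d+16\tau^4T$. Pairing neighbors and applying Pinsker's inequality gives
$$R\ge\frac{d\tau^2T}6\Big(1-\sqrt{8\tau^2R/d+8\tau^4T}\Big).$$
Either $R>d\sqrt T/8$, or the square root is at most $1/2$. In both cases $R\ge d\sqrt T/96$. ∎

### E.3 Part (c)

Here $A=2I-\mathbf 1\mathbf 1^\top/n$, and the link $\{i,j\}$ gains $(z_i-z_j)^2/2$. Set $z=0$ on the first half and $z=\tau$ on the second, with two exceptions. A hidden agent $i^*$ in the first half has value $2\tau$, and a hidden agent $j^*$ in the second has value $-\tau$. Center $z$ and put $s=Az$, so that $\|s\|_\infty\le6\tau$.

Every crossing pair has opinion distance $\tau$, except $\{i^*,j^*\}$, whose distance is $3\tau$. By symmetry, $f(0)$ does not depend on the hidden pair.

This is a Gaussian bandit with $K=n^2/4$ arms, in which one unknown arm is better by $4\tau^2$ and all the others are identical. When the gap is a small constant times $\sqrt{K/T}$, such a bandit forces regret $\Omega(\sqrt{KT})$ (Auer et al., 2002; Lattimore & Szepesvári, 2020, Ch. 15). This choice of gap satisfies $6\tau\le1$ for $T\ge n^2$. ∎
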